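\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\CS}{\textnormal{\textsc{Capped Subsidy}}}
\newcommand{\MA}{\textnormal{\textsc{Max-Atoms}}}

\title{\textbf{Individual Subsidy Caps in Envy-Free House Allocation and Mean-Payoff Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In house allocation, each of $n$ agents receives one of $m\ge n$ houses, and subsidies can be used to remove envy. Deciding whether a given total subsidy suffices is NP-complete, even for binary utilities. We ask what happens when each agent has her own cap instead. For general utilities, we reduce this problem to mean-payoff games, so the algorithms for these games announced in late 2026 solve it in polynomial time. The result extends to eligibility rules, minimum payments and payment menus. Conversely, the problem encodes arbitrary mean-payoff games once the caps take two distinct positive values, while with one positive value classical assignment algorithms suffice. The latter case gives an $(n-1)$-approximation of the minimum total subsidy. Under the Hypergraph Dense versus Random conjecture, we show that no polynomial-time algorithm achieves ratio $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$, even for binary utilities. The previous lower bound under this conjecture had exponent $1/4$.
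\end{abstract}

\section{Introduction}

House allocation models the assignment of dormitory rooms, offices or public housing by a central authority. Every agent gets exactly one house, and the remaining houses stay empty. The standard fairness requirement is envy-freeness (EF): nobody should prefer what another agent has received. Gan et al.~\cite{GSV} decide in polynomial time whether an EF allocation exists. When none does, the authority can always restore envy-freeness by paying subsidies~\cite{HS}.

Paying as little as possible is hard. Choo et al.~\cite{Choo} proved that minimizing the total subsidy is NP-hard and raised the question of approximating it. Dai et al.~\cite{DLWZ} showed that, even for binary utilities, it is NP-complete to decide whether a budget $\gamma$ suffices. Their reduction is from \textsc{Minimum $k$-Union}, and they derive from it a conditional approximation lower bound of order $n^{1/4}$. They also give efficient algorithms for few agent types.

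In the instances of Dai et al., the difficulty lies in choosing which agents draw on the common budget. An authority does not always have this choice. Support may be means-tested or funded from separate accounts, so that agent $i$ can be paid at most $b_i$ whatever the others are paid. This leads to the following question.
\begin{quote}
\emph{Does envy-free house allocation remain hard when the shared budget is replaced by a separate cap for every agent?}
\end{quote}
We call this problem \CS. To our knowledge it has not been studied. Individual budgets are understood in rent division~\cite{PVY}, where $m=n$. Here we must also choose which houses to leave empty.

\subsection{Our Contributions}

Our algorithms allow general utilities and any number of agent types. All numbers are rational and encoded in binary.

\paragraph{An Algorithm for Individual Caps.}
We solve \CS{} in polynomial time given a subroutine for mean-payoff games (Theorem~\ref{thm:main}). Recent preprints supply a polynomial-time subroutine (Theorem~\ref{thm:games}), which places \CS{} in P. The reduction itself does not depend on them. More generally, each agent--house pair may have its own list of permitted subsidy intervals, and the outcome we find is the best permitted EF outcome for all agents at once. The main step removes the requirement that the agents receive distinct houses, leaving only inequalities built from minima and maxima.

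\paragraph{When Games Are Needed.}
For any two distinct positive cap values, every algorithm for \CS{} also solves mean-payoff games (Corollary~\ref{cor:two}). If the caps take at most one positive value, polynomially many assignment problems suffice (Theorem~\ref{thm:one}). This case includes binary utilities with arbitrary caps, and it lets us minimize the largest subsidy.

\paragraph{Approximating the Total Subsidy.}
Minimizing the largest subsidy approximates the minimum total within a factor of $n-1$. Under the conjecture used by Dai et al., we rule out ratio $n^{1-\varepsilon}$ in polynomial time, even for binary utilities (Theorem~\ref{thm:approx}). Subject to that conjecture, this determines the exponent in the approximation question of Choo et al.

\subsection{Other Related Works}

Without money, minimizing envy in house allocation was studied by Kamiyama et al.~\cite{KMS} and Madathil et al.~\cite{MMS}. Teh et al.~\cite{Teh} consider subsidies online. For $m=n$, Procaccia et al.~\cite{PVY} find EF rent divisions under individual budgets, and Gangam et al.~\cite{GTV} allow room-specific constraints. When agents receive bundles of goods, Bredereck et al.~\cite{BDIJP} show that envy-freeness with individually bounded transfers is NP-hard.

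Agent-optimal EF outcomes are classical in assignment markets~\cite{SS,Leonard,DGS}, and Sun and Yang~\cite{SY} study compensation limits attached to objects. A cap attached to an agent resembles a reserve price that depends on the bidder. Aggarwal et al.~\cite{AMPP} allow such prices, but their bidders evaluate other items at no less than their own reserve prices. Our agents may envy a subsidy that they could not receive themselves. D\"utting et al.~\cite{DHW} point out that an invariant of their modified Hungarian method fails for bidder-dependent reserve prices.

Mean-payoff games have long been known to lie in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{ZP}. A quasipolynomial algorithm~\cite{OAI} and then polynomial bounds~\cite{LXF,Explicit} were announced in 2026. Our outer loop, which lowers an upper bound on all solutions, is in the spirit of Gan et al.~\cite{GSV} and of propagation for max-closed constraints~\cite{JC}.

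\section{Preliminaries}

Let $N$ be a set of $n\ge2$ agents and $H$ a set of $m\ge n$ houses. Agent $i$ has utility $v_i(h)\ge0$ for house $h$. An \emph{allocation} $\A=(A_i)_{i\in N}$ gives the agents distinct houses. An \emph{outcome} $(\A,\bP)$ adds subsidies $\bP=(p_i)_{i\in N}\ge0$. The \emph{final utility} of agent $i$ is $v_i(A_i)+p_i$. Vectors are compared coordinatewise. In our algorithms we first scale the input to integers, and we write $V=\max_{i,h}v_i(h)$.

\begin{definition}[EF Outcome]
An outcome is envy-free (EF) if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$. An allocation is EFable if it is part of an EF outcome.
\end{definition}

\begin{definition}[\CS]
Given caps $b_i\in[0,\infty]$, find an EF outcome with $p_i\le b_i$ for all $i$, or report that there is none.
\end{definition}

\begin{theorem}[Halpern and Shah~\cite{HS}]\label{thm:HS}
An allocation of maximum total utility is EFable. Every EFable allocation $\A$ has a coordinatewise least subsidy vector that makes it EF. Its $i$-th entry is the maximum weight of a path from $i$ in the complete digraph on $N$ with weights $w(i,j)=v_i(A_j)-v_i(A_i)$.
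\end{theorem}

\begin{observation}\label{obs:least}
For integer utilities, the least subsidy vector is integral, has a zero entry, and has all entries at most $V$. Hence each cap $b_i$ may be replaced by $\min\{\lfloor b_i\rfloor,V\}$.
\end{observation}
\begin{proof}
Path weights are integers. If all entries were positive, we could lower them equally. An agent with subsidy $0$ would envy anyone paid more than $V$.
\end{proof}

In a \emph{mean-payoff game}, two players move a token forever along the arcs of a weighted digraph, and the owner of the current vertex chooses the next arc. One asks whether the first player can secure a nonnegative long-run average weight. We use these games through the following problem.

\begin{definition}[\MA]
An atom is an inequality $x\le\max(y,z)+c$, where $x,y,z$ are variables, not necessarily distinct, and $c$ is an integer. \MA{} asks whether a given set of atoms has an integer solution.
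\end{definition}

\begin{theorem}\label{thm:games}
\textnormal{(1)}~\MA{} and mean-payoff games reduce to each other in polynomial time \textnormal{\cite{MSS,BNR,AM}}.
\textnormal{(2)}~The exact values of a mean-payoff game with rational weights can be computed in polynomial time \textnormal{\cite{LXF}}.
\end{theorem}

Part~(2) is the case without random vertices of Theorem~1 in the preprint of Lu et al.~\cite{LXF}; see also~\cite{Explicit}. We use it only for the last sentence of Theorem~\ref{thm:main} and for Corollary~\ref{cor:minimal}.

\section{Individual Caps with General Utilities}\label{sec:general}

Caps can force the use of a different set of houses.

\begin{example}
Let $v_1=(4,3,0)$ and $v_2=(4,2,0)$ on houses $h_1,h_2,h_3$. The minimum total subsidy is attained by $\A=(h_2,h_1)$ with $\bP=(1,0)$. Under caps $(0,2)$, the only solution is $\A=(h_2,h_3)$ with $\bP=(0,2)$, which leaves everyone's favorite house empty. Under caps $(0,1)$ there is no solution.
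\end{example}

We solve a more general problem. Each pair $(i,h)$ has a set $\Pi_{ih}\subseteq[0,\infty)$, given as a list of bounded closed intervals with integer endpoints. Intervals may be single points, and an empty list means that $i$ is ineligible for $h$. Let $\kappa$ be the total number of intervals. An outcome is \emph{permitted} if $p_i\in\Pi_{iA_i}$ for all $i$. The definition of envy is unchanged. By Observation~\ref{obs:least}, we may take all caps to be finite, and \CS{} is the case $\Pi_{ih}=[0,b_i]$.

Rounding all subsidies up to integers keeps a permitted EF outcome permitted and EF, and it lowers no final utility. We may therefore restrict attention to integer subsidies.

\subsection{Structural Properties}

We search for the vector $u\in\mathbb{Z}^N$ of final utilities. A pair $(i,h)$ is \emph{permitted at $u$} if $u_i-v_i(h)\in\Pi_{ih}$. It is \emph{tight at $u$} if
\[
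u_i-v_i(h)\le u_j-v_j(h)\qquad\text{for all }j\in N.
\]
Tightness says that nobody envies house $h$ together with the subsidy $u_i-v_i(h)$. Call $u$ \emph{feasible} if some allocation consists of pairs that are permitted and tight at $u$. The feasible vectors are exactly the final utility vectors of permitted EF outcomes with integer subsidies. Given a feasible vector, one bipartite matching computation recovers an outcome.

Define the \emph{breakpoints} of agent $i$ by
\[
T_i=\{-1\}\cup\{v_i(h)+d,\ v_i(h)+d-1 : h\in H,\ d\text{ an endpoint of an interval of }\Pi_{ih}\}.
\]
Suppose that the integer vector $\bar u\ge0$ is an upper bound on all feasible vectors. Put
\begin{equation}\label{eq:cell}
\tau_i=\max\{t\in T_i:t<\bar u_i\},\qquad E=\{(i,h):(i,h)\text{ is permitted at }\bar u\}.
\end{equation}

\begin{observation}\label{obs:cell}
If $u$ is integral and $\tau_i<u_i\le\bar u_i$, then $(i,h)$ is permitted at $u$ if and only if $(i,h)\in E$.
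\end{observation}
\begin{proof}
Assume $u_i<\bar u_i$. If $t=v_i(h)+d$ lay in $[u_i,\bar u_i]$ for an endpoint $d$, then $t$ or $t-1$ would be a breakpoint in $[u_i,\bar u_i-1]$. This contradicts $\tau_i<u_i$.
\end{proof}

\begin{definition}[Update]
An update of $\bar u$ is an integer vector $u$ with $\tau\le u\le\bar u$ such that
\begin{itemize}
\item[(U1)] $u$ is an upper bound on all feasible vectors, and
\item[(U2)] if $u_i>\tau_i$ for all $i$, then $u$ is feasible.
\end{itemize}
\end{definition}

\begin{algorithm}[ht]
\caption{Best Permitted EF Outcome}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bar u_i\gets\max T_i$ for all $i\in N$;
\WHILE{$\bar u\ge0$}
\STATE Compute $\tau$ and $E$ by~\eqref{eq:cell}, and compute an update $u$ of $\bar u$;
\IF{$u_i>\tau_i$ for all $i\in N$}
\STATE \textbf{Return} a permitted EF outcome with final utilities $u$;
\ENDIF
\STATE $\bar u\gets u$;
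\ENDWHILE
\STATE \textbf{Return} ``No permitted EF outcome''.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Given a procedure that computes updates, Algorithm~\ref{alg} stops after at most $4\kappa+1$ rounds. If a permitted EF outcome exists, it returns one that maximizes the final utility of every agent.
\end{lemma}
\begin{proof}
The initial $\bar u$ bounds all feasible vectors, and (U1) preserves this property. Feasible vectors are nonnegative, so the negative answer is correct. A returned vector is feasible by (U2) and greatest by (U1). Initially there are at most $4\kappa$ pairs $(i,t)$ with $t\in T_i$ and $t<\bar u_i$. A round that does not return lowers some $\bar u_i$ to $\tau_i$, which removes such a pair.
\end{proof}

Call an integer vector $u$ with $\tau\le u\le\bar u$ \emph{supported} if the agents of $I(u)=\{i:u_i>\tau_i\}$ can be given distinct houses using pairs of $E$ that are tight at $u$. In particular, $\tau$ is supported.

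\begin{lemma}\label{lem:supported}
A supported vector that is an upper bound on all supported vectors is an update.
\end{lemma}
\begin{proof}
Property (U2) follows from Observation~\ref{obs:cell}. For (U1), let $u^*$ be feasible with allocation $\A$, and let $u'=\max(u^*,\tau)$. For $i\in I(u')$, the pair $(i,A_i)$ lies in $E$ by Observation~\ref{obs:cell}. It is tight at $u'$ because $u'_i=u^*_i$ and $u'\ge u^*$. Thus $u^*$ lies below the supported vector $u'$.
\end{proof}

\subsection{Computing an Update}

\paragraph{General Idea.}
The statement that agent $i$ has some tight pair in $E$ is an inequality involving only minima and maxima. The obstacle is that the agents must choose distinct houses. This would be automatic if we required strict envy-freeness, but ties can make strictness impossible. Ties cannot be broken arbitrarily either, since a house might then go to an agent who is not permitted to take it. We therefore break ties first in favor of pairs in $E$, and then by the standard device of distinct powers of two.

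\medskip
Number the pairs of $E$ from $1$ to $|E|$. Give the $r$-th pair the weight $\theta_{ih}=2^{|E|}+2^{r-1}$, and put $\theta_{ih}=0$ for $(i,h)\notin E$. Define
\[
\Theta=n2^{|E|+1},\qquad \rho=n\Theta,\qquad K=3\rho,\qquad \lambda(i,j,h)=n(\theta_{ih}-\theta_{jh})-1,
\]
so that $|\lambda(i,j,h)|\le\Theta$. Consider the following constraints on $x\in\mathbb{Z}^N$, for all $i\in N$:
\begin{align}
x_i&\le K\bar u_i+\rho,\label{eq:top}\\
x_i&\le\max\Big\{K\tau_i+\rho,\ \max_{h:(i,h)\in E}\ \min_{j\ne i}\big(x_j+K(v_i(h)-v_j(h))+\lambda(i,j,h)\big)\Big\}.\label{eq:choice}
\end{align}
A maximum over the empty set is $-\infty$. The vector $K\tau$ is a solution. The solutions are bounded above, and they are closed under coordinatewise maximum because the right-hand sides are monotone. Hence there is a greatest solution $x^*$.

\begin{lemma}\label{lem:lift}
Every supported vector $u$ satisfies $Ku\le x^*$.
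\end{lemma}
\begin{proof}
Let $I=I(u)$, and let $S$ be the set of houses in a matching that shows $u$ to be supported. Consider all bijections $I\to S$ made of tight pairs, whether in $E$ or not, and let $\mu$ be one of maximum total $\theta$-weight. At least one of these bijections lies inside $E$, and its weight is at least $|I|2^{|E|}$. A bijection using a pair outside $E$ has weight at most $(|I|-1)2^{|E|}+2^{|E|}-1$. So $\mu$ lies inside $E$. Distinct subsets of $E$ of equal size have distinct weights, so $\mu$ is the unique maximizer.

Form a digraph on $N$ with an arc $i\to j$ of length $\lambda(i,j,\mu(i))$ whenever $i\in I$, $j\ne i$ and $(j,\mu(i))$ is tight. A simple cycle has all its vertices in $I$. Passing each house forward along the cycle gives another tight bijection, whose weight is smaller by at least $1$. Hence a simple cycle with $r$ arcs has length at least $n-r\ge0$.

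Let $y_i$ be $\rho$ plus the minimum length of a walk starting at $i$, where the empty walk is allowed. There are no negative cycles, so $0\le y_i\le\rho$, and $y_i\le y_j+\lambda(i,j,\mu(i))$ on every arc.

We claim that $x=Ku+y$ is a solution. It satisfies~\eqref{eq:top}, and it satisfies~\eqref{eq:choice} for $i\notin I$ through the first term. For $i\in I$ take $h=\mu(i)$. For each $j\ne i$ we need
\[
K\big[(u_i-v_i(h))-(u_j-v_j(h))\big]+y_i\le y_j+\lambda(i,j,h).
\]
If $(j,h)$ is tight, the bracket is $0$ and this is the inequality of the arc $i\to j$. Otherwise the bracket is at most $-1$. Then the left side is at most $\rho-K\le-\Theta$, and the right side is at least $-\Theta$. Therefore $x^*\ge x\ge Ku$.
\end{proof}

\begin{lemma}\label{lem:round}
Given $x^*$, an update can be computed in polynomial time.
\end{lemma}
\begin{proof}
For a fixed agent $j$, consider the $n+1$ intervals $(x^*_j+\sigma,\ x^*_j+\sigma+\Theta]$ with $\sigma\in\{0,\Theta,\dots,n\Theta\}$. They partition an interval of length less than $K$, so at most one of them contains a multiple of $K$. We can thus choose one such $\sigma\le\rho$ for which, for all $j\in N$,
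\[
u_j:=\Big\lfloor\frac{x^*_j+\sigma}{K}\Big\rfloor=\Big\lfloor\frac{x^*_j+\sigma+\Theta}{K}\Big\rfloor .
\]
By Lemma~\ref{lem:lift}, $u$ bounds every supported vector, including $\tau$. By~\eqref{eq:top} and $2\rho<K$, we have $u\le\bar u$.

Let $i\in I(u)$. Then $x^*_i>K\tau_i+\rho$, so~\eqref{eq:choice} provides a pair $(i,h_i)\in E$ with
\begin{equation}\label{eq:pick}
x^*_i\le x^*_j+K(v_i(h_i)-v_j(h_i))+\lambda(i,j,h_i)\qquad\text{for all }j\ne i.
\end{equation}
Bound $\lambda$ by $\Theta$, add $\sigma$, divide by $K$ and round down. This gives $u_i\le u_j+v_i(h_i)-v_j(h_i)$, so $(i,h_i)$ is tight at $u$. If distinct agents $i,j\in I(u)$ had $h_i=h_j=h$, adding their inequalities~\eqref{eq:pick} would give
\[
0\le\lambda(i,j,h)+\lambda(j,i,h)=-2.
\]
So the houses $h_i$ are distinct and $u$ is supported. By Lemma~\ref{lem:supported}, it is an update.
\end{proof}

\begin{theorem}\label{thm:main}
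With a subroutine for mean-payoff games, one can decide in polynomial time whether a permitted EF outcome exists and, if so, find one that maximizes the final utility of every agent. By Theorem~\ref{thm:games}(2), this problem and \CS{} are therefore solvable in polynomial time.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:outer} and~\ref{lem:round}, it suffices to compute $x^*$. All constants in \eqref{eq:top}--\eqref{eq:choice} have polynomially many bits. We express these constraints by atoms. An inequality $x\le y+c$ is the atom $x\le\max(y,y)+c$. Introduce a variable $z$ and add it to the terms $K\bar u_i+\rho$ and $K\tau_i+\rho$. Replace each argument of the maximum in~\eqref{eq:choice} by a new variable that is bounded above by that argument. For a minimum, this takes one inequality per term. Finally, split each maximum into binary maxima using further variables.

Atoms are invariant under adding a constant to all variables. So the vectors $(x_i-z)_{i\in N}$ obtained from solutions of the atoms are exactly the solutions of \eqref{eq:top}--\eqref{eq:choice}. After adding $z\le x_i-t$, the atoms are satisfiable if and only if $x^*_i\ge t$. By Theorem~\ref{thm:games}(1), binary search over $t\in[K\tau_i,K\bar u_i+\rho]$ finds $x^*_i$ with polynomially many calls to the subroutine.
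\end{proof}

Call an EF outcome \emph{subsidy-minimal} if no EF outcome, on any set of houses, pays some agent less and no agent more. Unlike minimum total subsidy, this property is tractable.

\begin{corollary}\label{cor:minimal}
Given an EF outcome $(\A,\bP)$, one can find in polynomial time a subsidy-minimal EF outcome $(\A',\bP')$ with $\bP'\le\bP$. In particular, subsidy-minimality can be tested in polynomial time.
\end{corollary}
\begin{proof}
Start with caps $b=\bP$. For each agent in turn, use binary search to lower her cap to the least integer for which a solution exists. Afterwards no cap can be lowered, not even by a fractional amount, by Observation~\ref{obs:least}. So every solution for the final caps pays exactly these caps and is subsidy-minimal. The given outcome is subsidy-minimal if and only if no cap was lowered.
\end{proof}

\subsection{Encoding Mean-Payoff Games}

We next show that the subroutine solves a special case of \CS.

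\begin{theorem}\label{thm:hard}
Given $a$ atoms over $r$ variables and a rational $\eta\in(0,1)$, one can construct in polynomial time an instance with $r+2a+1$ agents, $r+3a+1$ houses and a partition $N=N_1\cup N_2$ such that the following hold.
\begin{enumerate}
\item[(1)] If the atoms are satisfiable, some EF outcome pays at most $\eta$ to each agent of $N_1$ and at most $1+\eta$ to each agent of $N_2$.
\item[(2)] If some EF outcome pays less than $1$ to each agent of $N_1$, the atoms are satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Write atom $e$ as $x_e\le\max(y_e^1,y_e^2)+c_e$. Let $W=\max\{1,\max_e|c_e|\}$ and $\delta=\eta/(rW)$. Create the following agents and houses, where all unlisted utilities are $0$.
\begin{itemize}
\item There are $a+1$ \emph{anchor agents} and $a+1$ \emph{anchor houses}. Anchor agents value every anchor house at $3$.
\item Each variable $x$ has an agent $x$ and a house $g_x$. Agent $x$ values $g_x$ and every anchor house at $3$. She values the house $h_e^k$, defined next, at $2$ whenever $y_e^k=x$.
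\item Each atom $e$ has an agent $e$ and two houses $h_e^1,h_e^2$. Agent $e$ values both at $2$, and values $g_{x_e}$ at $3-\delta c_e$.
\end{itemize}
The atom agents form $N_2$, and all others form $N_1$. The anchors force agent $x$ to take $g_x$, and her subsidy encodes the value of the variable $x$. Agent $e$ chooses an argument of the maximum by taking $h_e^1$ or $h_e^2$. The other house stays empty and imposes no constraint. The full proof is in Appendix~\ref{app:hard}.
\end{proof}

\begin{corollary}\label{cor:two}
Fix any cap values $0<b<b'\le\infty$. A \MA{} instance can be decided by solving one instance of \CS{} with linearly many agents and houses and with all caps in $\{b,b'\}$. Thus these instances encode arbitrary mean-payoff games.
\end{corollary}
\begin{proof}
Choose rationals $M\in(b,b')$ and $\eta\in(0,1)$ with $M\eta\le\min\{b,b'-M\}$. Multiply the utilities of Theorem~\ref{thm:hard} by $M$. Give cap $b$ to the agents of $N_1$ and cap $b'$ to those of $N_2$.
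\end{proof}

\section{One Positive Cap Value}\label{sec:one}

Corollary~\ref{cor:two} uses two positive cap values. In this section every cap is $0$ or $b$, and we compute updates from an ordinary assignment market.

In such a market, agent $i$ has an integer value $a_{ih}\ge0$ for house $h$. At prices $q\in\mathbb{R}_{\ge0}^H$, her \emph{surplus} is $s_i(q)=\max\{0,\max_h(a_{ih}-q_h)\}$. The prices are \emph{competitive} if the agents with positive surplus can be given distinct houses that attain their surplus.

\begin{theorem}[\cite{SS,Leonard,DGS}]\label{thm:market}
There is a coordinatewise least competitive price vector $q^\circ$. It is integral and can be computed in polynomial time by solving assignment problems.
\end{theorem}

Given $\bar u$, $\tau$ and $E$ as in~\eqref{eq:cell}, let $c_h=\min_j(\bar u_j-v_j(h))$. This bounds the subsidy that can accompany $h$. We interpret a price $q_h$ as the subsidy $c_h-q_h$, and define
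\[
a_{ih}=\begin{cases}\max\{0,\ v_i(h)+c_h-\tau_i\}&\text{if }(i,h)\in E,\\0&\text{otherwise.}\end{cases}
\]
This market ignores envy along pairs outside $E$. With a single positive cap value, the breakpoints and the bounds $c_h$ already exclude such envy. This gives the following lemma, proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:market}
If $\Pi_{ih}=[0,b_i]$ with $b_i\in\{0,b\}$ for all $i$ and $h$, then $\tau+s(q^\circ)$ is an update of $\bar u$.
\end{lemma}

\begin{theorem}\label{thm:one}
If the caps take at most one positive value, or if the utilities are binary, then \CS{} can be solved in polynomial time with assignment problems as the only subroutine.
\end{theorem}
\begin{proof}
In both cases, Observation~\ref{obs:least} puts all caps in $\{0,b\}$ for one integer $b$. Apply Lemmas~\ref{lem:outer} and~\ref{lem:market}.
\end{proof}

For binary utilities, it is thus easy to decide whether paying a given set of agents suffices, whereas finding a smallest such set is NP-hard~\cite{DLWZ}.

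\section{Approximating the Total Subsidy}\label{sec:approx}

We return to the shared budget, and write $\mathrm{OPT}$ for the minimum total subsidy. Our lower bound uses the following $3$-uniform case of the Hypergraph Dense versus Random conjecture of Chlamt\'a\v{c} et al.~\cite[Conjecture 1.5]{CDM}.

\begin{conjecture}\label{conj}
Fix $0<\beta<\alpha<1$, and let $k=k(\nu)$ satisfy $k^{1+\beta}\le\nu^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $3$-uniform hypergraphs on $\nu$ vertices.
\begin{itemize}
\item Random: each triple is an edge independently with probability $\nu^{\alpha-2}$.
\item Dense: the hypergraph is chosen adversarially so that its densest $k$-vertex subhypergraph has average degree $k^\beta$.
\end{itemize}
\end{conjecture}

\textsc{Minimum $k$-Union} with $t$ sets has an $O(t^{1/4+\varepsilon})$-approximation~\cite{CDM}, so we start from a different problem. Call a set $S$ of hyperedges \emph{crowded} if it covers fewer than $|S|$ vertices. The idea that a small planted set of this kind is hard to detect also appears in the work of Applebaum et al.~\cite{ABW}.

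Let $G=(X,F)$ be a $3$-uniform hypergraph with minimum degree at least $3$ and $|F|>|X|$. We build a binary instance $\mathcal{I}_G$. It has an agent for each vertex and a house for each edge, and a vertex has utility $1$ exactly for the edges containing it. As in the reduction of Dai et al.~\cite{DLWZ}, we add an oversubscribed block: $|F|+1$ dummy agents who have utility $1$ exactly for $|F|$ dummy houses. Thus $n=|X|+|F|+1\le2|F|=m$.

\begin{lemma}\label{lem:crowded}
In $\mathcal{I}_G$, the value $\mathrm{OPT}$ equals the minimum size of a crowded set.
\end{lemma}
\begin{proof}
Take an optimal outcome. Its subsidies lie in $\{0,1\}$ by Observation~\ref{obs:least}. Let $S$ be the set of edges whose holders are paid $1$. Since $n>|F|$, some dummy house is allocated. Some dummy agent holds an edge, and she must be paid, so her edge lies in $S$. Every vertex covered by $S$ needs final utility $2$, so it also holds an edge of $S$. Hence $S$ is crowded, and $\mathrm{OPT}\ge|S|$.

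Conversely, let $S$ be a smallest crowded set, let $Y$ be the set of vertices it covers, and fix $f\in S$. No subset of $S\setminus\{f\}$ is crowded, so Hall's theorem matches $S\setminus\{f\}$ into $Y$ along incidences. Since $|Y|\le|S|-1$, this matching covers $Y$. Give $f$ to one dummy agent and the dummy houses to the others. All degrees are at least $3$ and all edges have size $3$, so Hall's theorem also matches $X\setminus Y$ to distinct incident edges. None of these edges lies in $S$. Pay $1$ to the holders of the edges of $S$. Every agent has final utility at least $1$. Only agents of $Y$ value any allocated house and its subsidy at more than $1$, and they have final utility $2$. So the outcome is EF and costs $|S|$.
\end{proof}

A dense hypergraph has a very small crowded set, while in a sparse random hypergraph all crowded sets have nearly linear size. This yields the lower bound in the following theorem, proved in Appendix~\ref{app:approx}.

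\begin{theorem}\label{thm:approx}
For general utilities, an EF outcome with total subsidy at most $(n-1)\,\mathrm{OPT}$ can be found in polynomial time. Under Conjecture~\ref{conj}, no polynomial-time algorithm achieves ratio $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$, even for binary utilities and $m\le2n$.
\end{theorem}

\section{Conclusion and Open Problems}

A shared subsidy budget makes envy-free house allocation NP-complete. We showed that individual caps lead to mean-payoff games, and that a single positive cap value leads to the assignment problem. Our reduction makes many calls to the game solver and uses large weights, so a more direct algorithm would be useful. It remains open whether the $n^{1-\varepsilon}$ lower bound follows from $\mathrm{P}\ne\mathrm{NP}$ alone. Budgets shared within small groups of agents form a natural intermediate case.

\appendix

\section{Missing Proof of Theorem~\ref{thm:hard}}\label{app:hard}

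\begin{proof}
First, if the atoms have a real solution, they have an integer solution with all values in $[0,rW]$. To see this, replace each maximum by an argument that attains it. The result is a feasible system of difference constraints with integer constants of absolute value at most $W$. Shortest-path distances, shifted by a constant, give the required solution. Note also that $|\delta c_e|\le\eta<1$, so all utilities are nonnegative.

\textbf{Part (1).} Let $\xi$ be a solution with values in $[0,rW]$. Give the anchor houses to the anchor agents without subsidy. Give agent $x$ the house $g_x$ and the subsidy $\delta\xi(x)\le\eta$. For each atom $e$, choose $k$ maximizing $\xi(y_e^k)$, and give agent $e$ the house $h_e^k$ and the subsidy $1+\delta\xi(y_e^k)\le1+\eta$.

All final utilities are at least $3$, and all subsidies are less than $2$. So nobody envies the holder of an anchor house or of a house that she values at $0$. Two comparisons remain. If $h_e^k$ is allocated and $y_e^k=x$, then agent $x$ values this house and its subsidy at $3+\delta\xi(x)$, which is her own final utility. Agent $e$ values $g_{x_e}$ and its subsidy at
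\[
3-\delta c_e+\delta\xi(x_e)\le3+\delta\xi(y_e^k),
\]
and the right side is her own final utility. Hence the outcome is EF.

\textbf{Part (2).} Consider an EF outcome that pays less than $1$ to each agent of $N_1$. Only $a$ houses stay empty, so some anchor house is allocated. Every agent of $N_1$ therefore has final utility at least $3$, and holds a house worth more than $2$ to her. Thus the anchor agents hold all anchor houses. Each variable agent $x$ then holds $g_x$ and has final utility less than $4$.

An atom agent $e$ must now hold some house $h_f^k$. Agent $y_f^k$ does not envy her, so $2+p_e<4$, that is, $p_e<2$. Agent $e$ does not envy agent $x_e$, so her final utility is at least $3-\delta c_e>2$. Hence her own house has positive value to her, which means that $f=e$. The same two no-envy conditions now read
\[
3-\delta c_e+p_{x_e}\ \le\ 2+p_e\ \le\ 3+p_{y_e^k}.
\]
So $\xi(x)=p_x/\delta$ is a real solution of all atoms, and an integer solution exists.
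\end{proof}

\section{Missing Proof in Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
Let $u=\tau+s(q^\circ)$. This vector is integral and satisfies $u\ge\tau$. Since $v_i(h)+c_h\le\bar u_i$ and $\tau_i<\bar u_i$, we also have $u\le\bar u$.

\textbf{Property (U1).} Let $u^*\le\bar u$ be feasible, with outcome $(\A,\bP)$, and let $I=\{i:u^*_i>\tau_i\}$. Envy-freeness gives $p_i\le u^*_j-v_j(A_i)$ for all $i,j$, so $p_i\le c_{A_i}$. Set $q_{A_i}=c_{A_i}-p_i\ge0$ for $i\in I$, and give every other house a price exceeding all values $a_{jh}$. For $i\in I$ and $j\in N$,
\[
a_{jA_i}-q_{A_i}\le\max\{0,\ v_j(A_i)+p_i-\tau_j\}\le\max\{0,\ u^*_j-\tau_j\}.
\]
Equality holds throughout for $j=i$, because $(i,A_i)\in E$ by Observation~\ref{obs:cell}. So $q$ is competitive, and $s_j(q)=\max\{0,u^*_j-\tau_j\}$ for all $j$. Since $q^\circ\le q$, we have $s(q^\circ)\ge s(q)$, and hence $u\ge u^*$.

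\textbf{Property (U2).} Suppose that all surpluses at $q^\circ$ are positive, and let $\A$ be an allocation attaining them. Each pair $(i,A_i)$ has positive value in the market, so it lies in $E$. By Observation~\ref{obs:cell}, it is permitted at $u$. The subsidy
\[
p_i:=u_i-v_i(A_i)=c_{A_i}-q^\circ_{A_i}
\]
thus satisfies $0\le p_i\le\min\{b,c_{A_i}\}$. It remains to show that $u_j\ge v_j(h)+p_i$ for $h=A_i$ and every agent $j$.
\begin{itemize}
\item If $(j,h)\in E$, then $u_j-\tau_j\ge a_{jh}-q^\circ_h\ge v_j(h)+p_i-\tau_j$.
\item If $b_j=0$, then $u_j=v_j(A_j)=\bar u_j$, because $(j,A_j)$ is permitted at both $u$ and $\bar u$. Hence $p_i\le c_h\le u_j-v_j(h)$.
\item Otherwise $b_j=b$ and $(j,h)\notin E$. Since $\bar u_j-v_j(h)\ge c_h\ge0$, we must have $\bar u_j-v_j(h)>b$. Then $v_j(h)+b$ is a breakpoint below $\bar u_j$, so $u_j>\tau_j\ge v_j(h)+b\ge v_j(h)+p_i$.
\end{itemize}
All pairs of $\A$ are therefore tight, and $u$ is feasible.
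\end{proof}

\section{Missing Proof in Section~\ref{sec:approx}}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\textbf{Upper bound.} By Theorem~\ref{thm:one} and binary search, find the least integer $b\in[0,V]$ for which the common cap $b$ admits an EF outcome. An outcome of minimum total subsidy has integer subsidies, each at most $\mathrm{OPT}$, so $b\le\mathrm{OPT}$. Take the allocation found for cap $b$, together with its least subsidy vector. This vector has a zero entry, so its sum is at most $(n-1)b\le(n-1)\,\mathrm{OPT}$.

\textbf{Lower bound.} Suppose that a polynomial-time algorithm achieves ratio $n^{1-\varepsilon}$ on the instances $\mathcal{I}_G$, which are binary and have $m\le2n$. We may assume that $\varepsilon<1$ is rational. Set $\alpha=\varepsilon/5$, $\beta=\alpha/2$ and $k=\lceil\nu^\alpha\rceil$. For large $\nu$, these parameters meet the conditions of Conjecture~\ref{conj}.

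Given $G=(X,F)$ with $|X|=\nu$, first check that its minimum degree is at least $3$ and that $\nu<|F|\le\nu^{1+\alpha}$. If the check fails, answer ``dense''. Otherwise run the algorithm on $\mathcal{I}_G$, and answer ``dense'' exactly when the total subsidy returned is at most $\nu^{1-2\alpha}$.

Let $G$ be dense and pass the check. For large $\nu$, some $k$ vertices contain $k^{1+\beta}/3\ge k+1$ edges, and any $k+1$ of these edges form a crowded set. By Lemma~\ref{lem:crowded} and $n\le2\nu^{1+\alpha}$, the total subsidy returned is at most
\[
(k+1)(2\nu^{1+\alpha})^{1-\varepsilon}=O(\nu^{1+2\alpha-\varepsilon})=O(\nu^{1-3\alpha}).
\]
So the answer is ``dense'' for large $\nu$.

Let $G$ be random. Each degree has expectation $(1/2+o(1))\nu^\alpha$, and $|F|$ has expectation $(1/6+o(1))\nu^{1+\alpha}$. By Chernoff bounds and a union bound, $G$ passes the check with high probability. A crowded set of size at most $\nu^{1-2\alpha}$ would give, for some $1\le s\le\nu^{1-2\alpha}$, a set of $s$ vertices containing at least $s$ edges. The probability of this event is at most
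\[
\sum_{1\le s\le\nu^{1-2\alpha}}\binom{\nu}{s}\binom{s^3}{s}\nu^{(\alpha-2)s}
\le\sum_{1\le s\le\nu^{1-2\alpha}}\big(e^2s\,\nu^{\alpha-1}\big)^s
\le\sum_{s\ge1}\big(e^2\nu^{-\alpha}\big)^s=o(1).
\]
By Lemma~\ref{lem:crowded}, with high probability $\mathrm{OPT}>\nu^{1-2\alpha}$, and the answer is ``random''. This contradicts Conjecture~\ref{conj}.
\end{proof}

\end{document}
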